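# The Worst Case $L^1$ Rate of Convergence of Optimal Feedback Controls in the Upwind Markov Chain Method on a Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the upwind Markov chain approximation, with grid spacing $h$, of a deterministic exit time problem on the unit cube in $\mathbb R^n$, $n\ge2$. The control is the velocity, there is no exit cost, and the running cost is positive, of class $C^3$, and uniformly convex with quadratic growth in the control. We prove that the computed feedback controls converge in $L^1$ on the entire domain with error at most $Ch\log(1/h)$. Nothing is assumed about the singularities of the value function. For running costs with fixed $C^3$ and convexity bounds this order is exact, and it is attained by the fast marching discretization of the eikonal equation. On compact subsets of the regions of strong regularity, the error is uniformly $O(h)$.

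## 1 Introduction

This paper determines how fast the feedback controls produced by the upwind Markov chain method converge when the error is measured over the whole domain, including the places where the optimal control is discontinuous. The problem is to leave the unit cube at least cost. The dynamics are $\dot x=u$, there is no exit cost, and the running cost $L(x,u)$ is positive, $C^3$, and uniformly convex with quadratic growth in $u$. The method is that of Kushner [11], in the form given by Boué and Dupuis [2]. For isotropic quadratic costs it is the Rouy–Tourin scheme [14], whose equations are the ones solved by fast marching.

In applications the feedback control usually matters more than the value function. Dupuis and Szpiro [8] proved that the computed controls converge, without a rate, on compact subsets of the regions of strong regularity, where the optimal control is unique and smooth. Expansions on such regions were later obtained under further hypotheses in [16]. The computations in [8], all on a square or a cube, suggest much more. There the $L^1$ error of the control over the entire domain is roughly proportional to $h$. As its authors point out, their theory does not predict even convergence in this norm without information on the singular set. Such information is hard to obtain, since smooth data can produce infinitely many shocks and arbitrarily degenerate caustics.

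Our main theorem states that, for the problems just described, this $L^1$ error is at most $Ch\log(1/h)$. The constant depends only on the dimension and on the bounds for $L$. The same estimate holds for the one-sided difference quotients of the computed value function. We also prove that the logarithm cannot be removed in this class. Convergence on the entire domain is thus of first order up to a logarithm, whatever the singular set may be.

To our knowledge, the general estimates available for gradients in $L^1$ stop at order one half. Kruzhkov [10] obtained that order for the vanishing viscosity method; see also [3]. Lin and Tadmor [13] and Basti and Camilli [1] proved first order $L^1$ estimates for the values computed by various schemes, and interpolation with semiconcavity again gives order one half for gradients. The sharp uniform rate $\varepsilon\log(1/\varepsilon)$ for viscous value functions [6, 7] does not improve this exponent. Soga [15] proved convergence of derivatives for a Lax–Friedrichs type scheme by probabilistic methods. For scalar conservation laws in one space dimension, estimates of first order, or first order up to a logarithm, are known for piecewise constant or piecewise smooth solutions with finitely many discontinuities [17, 18].

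The proof uses two numbers attached to a point $x$. The first, $s(x)$, measures how far the optimal trajectory from $x$ can be continued backward and remain optimal. The second, $\kappa(x)$, is comparable to $1/(1+|D^2V(x)|)$, where $V$ is the value function. We show that the error at $x$ is always $O(\sqrt{h\log(1/h)/s})$. Away from the edges of the cube, it is $O(h/\kappa^2)$ once $\kappa^2s$ exceeds a multiple of $h\log(1/h)$. The Jacobian of the characteristic flow is $O(\kappa)$, and this factor makes both bounds integrate to $O(h\log(1/h))$.

The main obstacle to the second bound is that the chain has no noise in a direction in which its control vanishes, and the scheme changes its stencil there. We overcome this by bounding the resulting defect by the cube root of $h$ times the quadratic variation rate of the error.

Several ingredients come from earlier work. From [8], which follows Fleming [9], we take the translation of optimal trajectories and the derivation of boundary gradient estimates from relative bounds on the value function. Semiconcavity, the rounding of corners and the cut locus are classical tools [5, 12], and the relation between cut time and pointwise $C^{1,1}$ regularity is studied in [4]. Our uniform bound for the value functions, used here only as a tool, is a discrete counterpart of [6, 7].

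We use the alignment of the boundary with the grid, and make no claim for curved boundaries. We also leave open whether the logarithm can be dropped for a fixed $C^\infty$ running cost.

Section 2 describes the limit problem and the geometry of its nearly optimal paths. Section 3 introduces the Markov chains, and Section 4 collects preliminary estimates. The main theorem is stated and proved in Section 5. Section 6 constructs the examples which show that it is sharp.

We close with some notation. The Euclidean norm and the operator norm are written $|\cdot|$, and $B_\delta(x)$ is an open ball. The componentwise positive and negative parts of a vector $u$ are $u^\pm$. We put $\ell=\log(1/h)$ and
$$D_i^{h,\pm}f(y)=\pm\frac{f(y\pm he_i)-f(y)}{h}.$$
In Sections 2–5, the positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $n$ and on the constant $K$ below. They may change from line to line. We write $a\asymp b$ for $ca\le b\le Ca$.

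## 2 Deterministic Control Problem

Let $G=(0,1)^n$ with $n\ge2$. The following assumption is in force throughout.

**Assumption 2.1** *The function $L$ is in $C^3(\mathbb R^n\times\mathbb R^n)$, and for some $K<\infty$,*
$$L\ge K^{-1},\qquad K^{-1}I\le L_{uu}\le KI,\qquad |D^jL(x,u)|\le K(1+|u|^2)\quad(0\le j\le3).$$

This covers the quadratic costs of [8], after a modification outside $\overline G$. Let $d(x,y)$ be the infimum of $\int L(\gamma,\dot\gamma)\,dt$ over paths in $\mathbb R^n$, of any duration, from $x$ to $y$. It satisfies the triangle inequality, and $d(x,y)\asymp|x-y|$ because $L\asymp1+|u|^2$. The value function is
$$V(x)=\min_{z\notin G}d(x,z),\qquad x\in\overline G.$$

Define the Hamiltonian by $H(x,p)=\max_u[-\langle u,p\rangle-L(x,u)]$. The maximizer is determined by $p=-L_u(x,u)$, and then
$$H_p=-u,\qquad H_x=-L_x,\qquad H_{pp}=L_{uu}^{-1}.$$
Thus $H$ is $C^3$ and uniformly convex in $p$, and $H(x,0)\le-1/K$. On the set $\{H=0\}$ we have $\langle p,H_p\rangle=L$ and $|p|\asymp|u|\asymp1$.

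By Tonelli's theory, minimizing paths exist. With the momentum $p=-L_u(\gamma,\dot\gamma)$ they satisfy $\dot\gamma=-H_p$ and $\dot p=H_x$, and $H=0$ along them because the duration is free. In particular, their duration is comparable to their cost.

For each $x\in G$ choose any optimal trajectory, and let $u^0(x)$ and $p^0(x)$ be its initial velocity and momentum. All of our results hold for every such choice.

**Lemma 2.2** *Let a minimizing path from $\xi\in\overline G$ to $y\in\overline G$ have duration $t>0$, initial momentum $p_0$ and final momentum $p_1$. Then for all $\zeta$,*
$$\begin{aligned}d(\xi,y+\zeta)&\le d(\xi,y)-\langle p_1,\zeta\rangle+C|\zeta|^2/t,\\ d(\xi+\zeta,y)&\le d(\xi,y)+\langle p_0,\zeta\rangle+C|\zeta|^2/t.\end{aligned}\tag{2.1}$$
*For sufficiently small $\zeta$, the last term of the first line can be replaced by*
$$\langle\zeta,H_{pp}(y,p_1)^{-1}\zeta\rangle/(2t)+C|\zeta|^2.$$
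*If minimizing paths from $\xi$ to $x\in\overline G$ and from $x$ to $y$ have momenta $p$ and $p'$ at $x$, then*
$$d(\xi,x)+d(x,y)-d(\xi,y)\ge c\min\{d(\xi,x),d(x,y)\}\,|p-p'|^2.\tag{2.2}$$

**Proof.** For $|\zeta|\ge t$, (2.1) follows from the Lipschitz continuity of $d$. Otherwise use the path $\gamma(t')+t'\zeta/t$. The first order term in its cost is $-\langle p_1,\zeta\rangle$, and the remainder is $O(|\zeta|^2/t)$. Since $L_{uu}$ varies by $O(t)$ along $\gamma$, the second order term has the refined form stated. The initial point is treated in the same way. For (2.2), apply (2.1) to $d(\xi,y)\le d(\xi,x+\zeta)+d(x+\zeta,y)$ and minimize over $\zeta$. ■

For $x,y\in\overline G$, define the *excess* and the *cut distance* by
$$g(x,y)=d(x,y)+V(y)-V(x),\qquad s(x)=\max\{d(\xi,x):\xi\in\overline G,\ g(\xi,x)=0\}.$$
The excess is Lipschitz and nonnegative, and it vanishes exactly when $y$ lies on an optimal trajectory from $x$. The function $s$ is upper semicontinuous.

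Suppose that $x\in G$ and $s(x)>0$, and let $\xi$ attain the maximum. By (2.2), the optimal trajectory from $x$ is unique and continues the one from $\xi$. Since $V\ge V(\xi)-d(\xi,\cdot)$ with equality at $x$, (2.1) gives
$$V(y)\ge V(x)+\langle p^0(x),y-x\rangle-C|y-x|^2/s(x),\qquad y\in\overline G.\tag{2.3}$$

An *edge point* is a point of $\overline G$ with at least two coordinates in $\{0,1\}$. Let $r(x)$ be the distance from $x$ to the set of edge points. The next lemma shows that nearly optimal paths avoid this set.

**Lemma 2.3** *For $x,y\in\overline G$ we have $r(x)\le C(r(y)+g(x,y))$. If $g(x,y)=0$, then $V(x)+s(x)\le Cr(y)$.*

**Proof.** Let $w\ne x$ be an edge point and $p$ the final momentum of a minimizing path from $x$ to $w$. Choose $j$ with $|p_j|\ge c$. The line $w+\mathbb Re_j$ does not meet $G$, so $d(x,\cdot)\ge V(x)$ on it. Taking $\zeta=c|x-w|p_je_j$ in (2.1) yields
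$$d(x,w)\ge V(x)+c|x-w|,$$
which also holds when $w=x$. If $w$ is nearest to $y$, then $d(x,w)\le V(x)+g(x,y)+Cr(y)$. The first assertion follows.

For the second, let $\xi$ attain $s(x)$. Then $g(\xi,y)=0$, so $V(x)+s(x)=V(\xi)\le Cr(\xi)\le Cr(y)$. ■

We now introduce the characteristics. Fix a face of $G$, with hyperplane $\Pi$ and inner normal $\nu$. For $z\in\Pi$ there is a unique $\mu(z)>0$ with $H(z,\mu(z)\nu)=0$. It is $C^3$, since $\langle H_p,\nu\rangle\ge c$ there. Let $(Y,\Theta)(z,v)$ solve
$$\partial_vY=\frac{H_p}{\langle\Theta,H_p\rangle},\qquad\partial_v\Theta=-\frac{H_x}{\langle\Theta,H_p\rangle},\qquad(Y,\Theta)(z,0)=(z,\mu(z)\nu).\tag{2.4}$$
These are Hamilton's equations, run backward and parametrized by cost.

By Lemma 2.3, an optimal trajectory from $x\in G$ exits at a point $z$ in the relative interior of a face. By (2.1), its final momentum is $\mu(z)\nu$. It is therefore the curve $Y(z,v)$, with $v$ decreasing from $V(x)$ to $0$.

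For bounded $v$, the maps $Y$ and $\Theta$ are $C^2$ with bounded derivatives. Let $\sigma(z,v)$ be the least singular value of the $n\times n$ matrix $DY(z,v)$. It is Lipschitz, and
$$\sigma(z,0)\ge c,\qquad|\det DY|\le C\sigma,\qquad|\zeta|\le C\big(|DY\zeta|+|D\Theta\,\zeta|\big).\tag{2.5}$$
The last inequality holds at $v=0$ by the first. It persists because the flow (2.4) has a boundedly invertible derivative.

On a ball of fixed radius about each $(z,0)$, the map $Y$ is a diffeomorphism. By the method of characteristics, the local solution $\bar V=v\circ Y^{-1}$ satisfies $D\bar V=\Theta\circ Y^{-1}$. It is positive exactly on the inner side of $\Pi$.

If $x\in G$ has $s(x)>0$ and exit point $z$, we put
$$\kappa(x)=\sigma(z,V(x)).$$

**Lemma 2.4** *Let $x\in G$.*

*(i) For $y\in\overline G$, $\ V(y)\le V(x)+\langle p^0(x),y-x\rangle+C|y-x|^2$.*

*(ii) Suppose that $x$ has only one optimal trajectory, with exit point $z$, and that $\sigma=\sigma(z,V(x))>0$. Then $V$ is $C^3$ near $x$, and at $x$,*
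$$D^2V=D\Theta\,(DY)^{-1},\qquad1+|D^2V|\asymp\sigma^{-1},\qquad|D^3V|\le C\sigma^{-3}.$$

*(iii) If $s(x)>0$, then $\kappa(x)\ge c\,s(x)$.*

*(iv) If $V$ is $C^2$ on $G\cap B_\delta(x)$, then $s(x)\ge c\delta$.*

*(v) There is $c_1>0$ such that $s\ge cr$ and $\kappa\ge c$ on the collar $G_1=\{y\in G:\operatorname{dist}(y,\partial G)<c_1r(y)\}$.*

**Proof.** (i) We may assume that $\zeta=y-x$ is small. Let $\gamma$ be the chosen optimal trajectory, with momentum $p$. Let $t_1$ be the time at which its remaining cost is $\min\{V(x),c\}$, with $c$ small. From $y$, follow $\gamma+\zeta$ until time $t_1$ and then follow a characteristic to $\Pi$. This gives
$$\begin{aligned}V(y)&\le\int_0^{t_1}L(\gamma+\zeta,\dot\gamma)\,dt+\bar V(\gamma(t_1)+\zeta)\\&\le V(x)+\Big\langle\int_0^{t_1}L_x\,dt+p(t_1),\zeta\Big\rangle+C|\zeta|^2.\end{aligned}$$
Since $\dot p=-L_x$, this is (i).

(ii) As $x'\to x$, all exit points of optimal trajectories from $x'$ tend to $z$. Hence $V=v\circ Y^{-1}$ near $x$, with the local inverse of $Y$. Part (i) then gives $DV=p^0=\Theta\circ Y^{-1}$, which is $C^2$. The upper bounds follow by differentiation. The bound $\sigma^{-1}\le C(1+|D^2V|)$ follows from (2.5) and $D\Theta=D^2V\,DY$.

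(iii) Each point $Y(z,v)$ with $0<v\le V(x)$ has cut distance at least $s(x)$. If $\sigma(z,v)>0$, then (i), (ii) and (2.3) give $|D^2V|\le C/s(x)$ at that point, and so $\sigma(z,v)\ge c\,s(x)$. The continuous function $\sigma(z,\cdot)$ starts from a positive value, so it cannot reach zero on $[0,V(x)]$.

(iv) Follow the field $u^0=-H_p(\cdot,DV)$ backward from $x$. Along this curve $V$ increases at the rate $L$, so the curve stays in a compact subset of $G\cap B_\delta(x)$ for a time $c\delta$. Its endpoint $\xi$ satisfies $g(\xi,x)=0$ and $d(\xi,x)\ge c\delta$.

(v) Let $y\in G_1$ have an exit point $z$. Then $|z-y|+V(y)\le Cc_1r(y)$, so $r(z)\ge r(y)/2$ for small $c_1$. For a small fixed $c_2$, the point $\xi=Y(z,c_2r(z))$ lies in $G$. Each exit point $z'$ of $\xi$ satisfies $|z'-z|+V(\xi)\le Cc_2r(z)$, and so lies on the same face as $z$. Local injectivity of $Y$ forces $z'=z$ and $V(\xi)=c_2r(z)$. If $c_1$ is small compared with $c_2$, then $s(y)\ge c_2r(z)-V(y)\ge cr(y)$. The bound on $\kappa$ follows from (2.5). ■

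The last lemma of this section describes $V$ on the set swept out by the nearly optimal paths from a point. Fix $x\in G$ with $s=s(x)>0$, and let $z$ be its exit point. Put $\kappa=\kappa(x)$ and
$$\Omega(\varepsilon)=\{y\in G:g(x,y)<\varepsilon\},\qquad\rho(y)=\kappa+V(x)-V(y).$$
Let $a(y)$ and $l(y)$ be the values of $H_{pp}$ and $\langle p,H_p\rangle$ at the point $(Y,\Theta)(z,V(y))$. These are Lipschitz functions of $y$, with $K^{-1}I\le a\le KI$ and $l\ge1/K$.

**Lemma 2.5** *There is $c_3>0$ such that, if $\varepsilon\le c_3\kappa^2s$, then the following hold for $y\in\Omega(\varepsilon)$.*

*(i) $\kappa/2\le\rho(y)\le C$ and $r(y)\ge c\,r(x)$.*

*(ii) $V$ is $C^3$ near $y$, with $|D^2V(y)|\le C/\rho$ and $|D^3V(y)|\le C/\rho^3$.*

*(iii) $|(y,DV(y))-(Y,\Theta)(z,V(y))|\le C\sqrt{\varepsilon/s}$.*

*(iv) $D^2V(y)\ge-\big(l/\rho+C\kappa/\rho^2+C\big)\,a^{-1}$.*

**Proof.** We have $V(y)\le V(x)+\varepsilon$ and $\varepsilon\le Cc_3\min\{\kappa,s,r(x)\}$. With Lemma 2.3, this gives (i).

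Let $z'$ be the exit point of an optimal trajectory from $y$, so that $V(x)\le d(x,z')\le V(x)+\varepsilon$. Let $p'$ be the initial momentum of a minimizing path from $x$ to $z'$, and let $\xi$ attain $s(x)$. Since $d(\xi,z')\ge V(\xi)=s+V(x)$, (2.2) gives
$$\min\{s,V(x)\}\,|p'-p^0(x)|^2\le C\varepsilon.$$
The two paths from $x$ are at most $CV(x)|p'-p^0(x)|$ apart when each has accumulated the cost $V(x)$. Therefore
$$|z'-z|\le C(V(x)+s)\sqrt{\varepsilon/s}\le Cr(z)\sqrt{\varepsilon/s}.\tag{2.6}$$
For small $c_3$, the point $z'$ lies on the same face as $z$, and $|z'-z|\le C\sqrt{c_3}\,\kappa$.

Put $v=V(y)$ and $v_1=V(x)-v$. We have $\sigma(z,v)\ge\kappa-C|v_1|$. If $v_1>0$, Lemma 2.4(iii) also gives $\sigma(z,v)\ge cv_1$. As $v_1\ge-\varepsilon$, these bounds imply $\sigma(z,v)\ge c\rho$.

On the ball $|z'-z|\le C\sqrt{c_3}\,\kappa$, the matrix $DY(z',v)$ thus differs from $DY(z,v)$ by less than $\sigma(z,v)/2$. Hence $Y(\cdot,v)$ is injective on that ball, and $\sigma(z',v)\ge c\rho$. So $y$ has only one optimal trajectory, and Lemma 2.4(ii) gives (ii). Part (iii) follows from (2.6).

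If $v_1\le\kappa$, then (iv) follows from (ii). Otherwise, the optimal trajectory from $x$ reaches $y_0=Y(z,v)$ at a time $t$ with
$$1/t\le l/v_1+C\le l/\rho+C\kappa/\rho^2+C.$$
We have $V\ge V(x)-d(x,\cdot)$, with equality at $y_0$. The refined form of (2.1) gives $D^2V(y_0)\ge-a^{-1}/t-CI$. Finally, the formula in Lemma 2.4(ii) shows that
$$|D^2V(y)-D^2V(y_0)|\le C|z'-z|/\rho^2\le C\kappa/\rho^2.\qquad■$$

## 3 Markov Chain Approximations

Let $1/h\ge2$ be an integer, and put $G^h=h\mathbb Z^n\cap G$. Under the control $u$, the chain jumps from $y$ to $y\pm he_i$ at the rate $u_i^\pm/h$. Its generator is
$$\mathcal L_u^hf=\langle u^+,D^{h,+}f\rangle-\langle u^-,D^{h,-}f\rangle.$$
The least expected cost $V^h$ of leaving $G^h$ solves the dynamic programming equation [2, 11]
$$\min_u\big[\mathcal L_u^hV^h(y)+L(y,u)\big]=0\ \text{ on }G^h,\qquad V^h=0\ \text{ on }h\mathbb Z^n\cap\partial G.\tag{3.1}$$
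This equation is all that we use about $V^h$. Let $u^h(y)$ be any minimizer in (3.1), and put $p^h(y)=-L_u(y,u^h(y))$.

We write $X$ for the chain controlled by $u^h$, $\mathcal L$ for its generator, and $\tau$ for its exit time from $G^h$. With $\Delta_if(y)=f(y+h\operatorname{sgn}(u_i^h(y))e_i)-f(y)$, we have
$$\mathcal Lf=\frac1h\sum_i|u_i^h|\,\Delta_if.$$

**Lemma 3.1** *We have $V^h\ge0$, and $V^h$, $|D^{h,\pm}V^h|$, $|u^h|$, $|p^h|$ and $E_y\tau$ are bounded by $C$. At each point of $G^h$,*
$$\begin{cases}p_i^h=D_i^{h,+}V^h&\text{if }u_i^h>0,\\ p_i^h=D_i^{h,-}V^h&\text{if }u_i^h<0,\\ D_i^{h,-}V^h\le p_i^h\le D_i^{h,+}V^h&\text{if }u_i^h=0.\end{cases}\tag{3.2}$$
*Moreover, $H(y,p^h(y))=0$, and*
$$D_i^{h,-}V^h-D_i^{h,+}V^h\le2K|u_i^h|\qquad\text{if }u_i^h\ne0.\tag{3.3}$$

**Proof.** Since $\mathcal LV^h\le-1/K$, Dynkin's formula gives $0\le E_y\tau\le KV^h(y)$. The controls $\pm e_i$ in (3.1) give $V^h(y)-V^h(y\pm he_i)\le Ch$. This bounds $V^h$ and its difference quotients, and the growth of $L$ then bounds $u^h$ and $p^h$.

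The relations (3.2) are the first order conditions for the minimum. They give $\mathcal LV^h=\langle u^h,p^h\rangle$, and hence $H(y,p^h)=0$. Reversing the sign of $u_i^h$ changes the bracket in (3.1) by at most
$$|u_i^h|\big(D_i^{h,+}V^h-D_i^{h,-}V^h\big)+2K|u_i^h|^2.$$
This change is nonnegative, which proves (3.3). ■

In view of these bounds, we may assume from now on that $h$ is small. The next lemma will give both a lower bound for $V^h$ and exponential concentration of $X$ near optimal trajectories.

**Lemma 3.2** *There are constants $J,\lambda>0$, depending only on $n$ and $K$, with the following property. For $\xi\in\overline G$, put*
$$\Phi(t)=t-Jh\log\Big(1+\frac t{Jh}\Big),\qquad f_\xi(y)=\Phi(d(\xi,y))+V^h(y).$$
*Then $\exp(\lambda f_\xi(X(t\wedge\tau))/h)$ is a supermartingale.*

**Proof.** Fix $y\in G^h$, and put $t=d(\xi,y)$ and $\theta=h/(t+Jh)$. Then $\Phi'(t)=1-J\theta$ and $0\le\Phi''(t)\le\theta/h$. Let $q=\Phi'(t)p$, where $p$ is the final momentum of a minimizing path from $\xi$ to $y$. If $t=0$, let $q=0$. For large $J$ and $|\zeta|=h$, (2.1) gives
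$$\Phi(d(\xi,y+\zeta))-\Phi(t)\le-\langle q,\zeta\rangle+Ch\theta,$$
with $C$ independent of $J$. Together with (3.2), this yields
$$\Delta_if_\xi/h\le\operatorname{sgn}(u_i^h)(p_i^h-q_i)+C\theta.$$
The right side is bounded. Thus, for $\lambda\le1$,
$$he^{-\lambda f_\xi/h}\mathcal Le^{\lambda f_\xi/h}\le\lambda\langle u^h,p^h-q\rangle+C\lambda\theta+C\lambda^2|p^h-q|^2.$$

Convexity gives $H(y,q)\le J\theta H(y,0)\le-J\theta/K$. Since $H(y,p^h)=0$ and $H_p(y,p^h)=-u^h$, uniform convexity then gives
$$\langle u^h,p^h-q\rangle\le-\frac{J\theta}K-\frac{|p^h-q|^2}{2K}.$$
It remains to take $J$ large and $\lambda$ small. ■

## 4 Preliminary Estimates

The goal of this section is Lemma 4.4, which compares the difference quotients of $V^h$ with the solution of a linear equation. We begin with the value functions.

**Lemma 4.1** *On $G^h$,*
$$V-Ch\ell\le V^h\le(1+Ch)V,$$
*and $V^h\ge(1-Ch/s)V$ wherever $s>0$.*

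**Proof.** *Upper Bound:* Lemma 2.4(i) gives $\mathcal L^h_{u^0}V\le-L(\cdot,u^0)+Ch$. By (3.1), $\mathcal L^h_{u^0}[V^h-(1+C'h)V]>0$ on $G^h$ for a large constant $C'$. The function in brackets therefore attains its maximum on $\partial G$, where it vanishes.

*Lower Bound:* On $\partial G$ we have $f_\xi\ge\Phi(V(\xi))$. Lemma 3.2 and optional stopping give
$$V^h(y)\ge\Phi(V(\xi))-\Phi(d(\xi,y)).$$
For $\xi=y$, the right side is at least $V(y)-Ch\ell$. If $\xi$ attains $s(y)$, it is at least $\Phi'(s(y))V(y)$, because $\Phi$ is convex. ■

Let $\Gamma^h$ be the set of points of $G^h$ at distance $h$ from $\partial G$. Let $\hat\tau\le\tau$ be the first time at which $X$ is in $\Gamma^h$.

**Lemma 4.2** *For $y\in G^h$,*
$$P_y\Big[\sup_{t\le\tau}g(y,X(t))\ge Ch\ell\Big]\le h^2,\qquad E_y\frac1{r(X(\hat\tau))}\le\frac C{r(y)}.$$

**Proof.** By Lemma 3.2 and the maximal inequality,
$$P_y\Big[\sup_{t\le\tau}f_y(X(t))-f_y(y)\ge\alpha\Big]\le e^{-\lambda\alpha/h}.\tag{4.1}$$
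Lemma 4.1 gives $f_y-f_y(y)\ge g(y,\cdot)-Ch\ell$. The first estimate follows with $\alpha=2h\ell/\lambda$.

Since $r\ge h$ on $G^h$, for the second estimate we may assume that $r(y)/h$ is large. Suppose that $r(X(\hat\tau))\le cr(y)$, with $c$ small. Lemma 2.3 and $V(X(\hat\tau))\le Ch$ then imply $d(y,X(\hat\tau))\ge V(y)+c'r(y)$. Using $V(y)\le Cr(y)$ and $V^h\le V+Ch$, we obtain
$$f_y(X(\hat\tau))-f_y(y)\ge c'r(y)-Ch\log(1+Cr(y)/h)-Ch\ge c'r(y)/2.$$
By (4.1), this event has probability at most $e^{-cr(y)/h}\le Ch/r(y)$. On it we use the bound $1/r\le1/h$. ■

**Lemma 4.3** *On $\Gamma^h$ we have $|D^{h,\pm}V^h-p^0|\le Ch/r$.*

**Proof.** Let $y\in\Gamma^h$. We may assume that $r(y)/h$ is large, so that $G\cap B_{2h}(y)$ lies in the collar $G_1$. On this set $V\le Ch$, $s\ge cr(y)$ and $|D^2V|\le C$. Lemma 4.1 gives $|V^h-V|\le Ch^2/r(y)$ at $y$ and its neighbors, and the result follows. ■

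Define the discrete costate $P^h:G^h\to\mathbb R^n$ by
$$P^h(y)=E_y\Big[\int_0^{\hat\tau}L_x(X,u^h(X))\,dt+p^0(X(\hat\tau))\Big].$$
It is bounded, it equals $p^0$ on $\Gamma^h$, and
$$\mathcal LP^h=-L_x(\cdot,u^h)\qquad\text{on }G^h\setminus\Gamma^h.\tag{4.2}$$

**Lemma 4.4** *On $G^h$,*
$$D_i^{h,+}V^h-Ch/r\le P_i^h\le D_i^{h,-}V^h+Ch/r.\tag{4.3}$$
*On $G^h\setminus\Gamma^h$,*
$$|P_i^h-p_i^h|\le Ch/r+\min\{2K|u_i^h|,\ |\Delta_iP^h|\}.\tag{4.4}$$

**Proof.** Let $y\in G^h\setminus\Gamma^h$. Use the control $u^h(y)$ in (3.1) at $y+he_i$, and subtract the equation at $y$. In view of (4.2), this gives
$$\mathcal L(D_i^{h,+}V^h-P_i^h)(y)\ge-Ch.$$
Dynkin's formula and Lemmas 4.3 and 4.2 now yield, for all $y\in G^h$,
$$(D_i^{h,+}V^h-P_i^h)(y)\le ChE_y\hat\tau+E_y\frac{Ch}{r(X(\hat\tau))}\le\frac{Ch}{r(y)}.$$
The other half of (4.3) follows in the same way from the equation at $y-he_i$.

If $u_i^h=0$, then (4.4) follows from (3.2) and (4.3). Suppose that $u_i^h>0$, so that $p_i^h(y)=D_i^{h,+}V^h(y)$. By (4.3) and (3.3),
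$$-Ch/r\le P_i^h-p_i^h\le2K|u_i^h|+Ch/r.$$
Applying (4.3) at $y+he_i$, we also have
$$p_i^h(y)=D_i^{h,-}V^h(y+he_i)\ge P_i^h(y+he_i)-Ch/r(y).$$
These inequalities give (4.4). The case $u_i^h<0$ is symmetric. ■

## 5 Rate of Convergence of the Feedback Controls

The main result is Theorem 5.3, which we obtain by integrating two pointwise estimates along characteristics. For $x\in G$ with $s(x)>0$, let $e^h(x)$ be the largest of the numbers
$$|D^{h,+}V^h(y)-DV(x)|,\qquad|D^{h,-}V^h(y)-DV(x)|,\qquad|p^0(y)-DV(x)|,$$
over all $y\in G^h$ with $|y-x|\le nh$. By (3.2), $p_i^h$ lies between the two difference quotients. Since controls are obtained from momenta by $u=-H_p$, such points $y$ satisfy
$$|u^h(y)-u^0(x)|+|u^0(y)-u^0(x)|\le C(e^h(x)+h).\tag{5.1}$$

**Lemma 5.1** *If $x\in G$ and $s(x)>0$, then $e^h(x)\le C\sqrt{h\ell/s(x)}$.*

**Proof.** Write $s=s(x)$ and $\beta=\sqrt{h\ell s}$, so that the claimed bound is $C\beta/s$. We may assume that $h\ell/s$ is small. Then $h/\beta$ and $\beta/s$ are small, and $r\ge cs$ on $B=B_{2\beta}(x)$ by Lemma 2.3. If $B\not\subset G$, then $B\cap G\subset G_1$, and so $|DV-DV(x)|\le C\beta$ on $B\cap G$.

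By Lemma 2.4(i) and (2.3), $V$ is within $C\beta^2/s=Ch\ell$ of its tangent plane at $x$ on $B\cap\overline G$. Lemma 4.1 shows that
$$F(y)=V^h(y)-V(x)-\langle DV(x),y-x\rangle$$
is $O(h\ell)$ at the grid points of $B\cap\overline G$.

By (4.3), the slope of $F$ along a grid line in $B$ increases by at most $Ch/s$ from one link to the next. Let $k=\lfloor\beta/h\rfloor$, and consider a link at a grid point $y$ with $|y-x|\le nh$. Up to an error $C\beta/s$, its slope is at least the mean slope on the next $k$ links and at most the mean slope on the preceding $k$ links. These means are $O(h\ell/\beta)=O(\beta/s)$.

If the line reaches $\partial G$ in fewer than $k$ links, we compare with its last link instead. By Lemma 4.3, the slope there is $O(h/s+\beta)$. This proves the estimate for the difference quotients.

It remains to estimate $p^0(y)$ when $B\subset G$. For $|\zeta|=\beta$, apply Lemma 2.4(i) at $y$ and compare $V(y)$ and $V(y+\zeta)$ with the tangent plane at $x$. This gives $\langle DV(x)-p^0(y),\zeta\rangle\le C\beta^2/s$, as required. ■

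**Lemma 5.2** *There is a constant $A$, depending only on $n$ and $K$, such that if $x\in G$, $s(x)>0$ and $\kappa(x)^2s(x)\ge A^2h\ell$, then*
$$e^h(x)\le Ch\Big(\frac1{\kappa(x)^2}+\frac1{r(x)}\Big).$$

**Proof.** We use the notation of Lemma 2.5, and put $r_0=r(x)$, $\varepsilon=Ah\ell$ and $\eta=A^{-1/2}$. Until $A$ is chosen, constants do not depend on it.

For large $A$, Lemma 2.5 applies on $\Omega(2\varepsilon)$, and there $h/\rho+\sqrt{\varepsilon/s}\le C\eta$. If $y\in\Omega(\varepsilon)$, then $G\cap B_{c\varepsilon}(y)\subset\Omega(2\varepsilon)$, so $s(y)\ge c\varepsilon$ by Lemma 2.4(iv). Lemma 5.1 then gives
$$|p^h-DV|\le C\eta\qquad\text{on }\Omega(\varepsilon)\cap G^h.\tag{5.2}$$

We estimate $Q=P^h-DV$, which vanishes on $\Gamma^h\cap\Omega(2\varepsilon)$. The next two steps take place at a point of $\Omega(\varepsilon)\cap(G^h\setminus\Gamma^h)$. The segments joining it to its neighbors lie in $\Omega(2\varepsilon)$.

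*The Equation for the Error:* Put
$$m=P^h-p^h,\qquad S=\frac1h\sum_i|u_i^h|\,|\Delta_iQ|^2.$$
We have $|\Delta_iP^h|\le|\Delta_iQ|+Ch/\rho$ and $\min\{|u_i^h|,|\Delta_iQ|\}^3\le hS$. Hence (4.4) gives
$$|m|\le C\big(h/r_0+h/\rho+(hS)^{1/3}\big).\tag{5.3}$$

Differentiating $H(y,DV)=0$ gives $D^2V\,u^0=-L_x(y,u^0)$. By (4.2) and Lemma 2.5(ii),
$$\mathcal LQ=-D^2V\,(u^h-u^0)+O\big(|u^h-u^0|+h/\rho^3\big).$$
Since $p^h-DV=Q-m$, (5.2) and Lemma 2.5(iii) show that
$$u^h-u^0=-a(Q-m)+O(\eta|Q-m|).$$
Consequently,
$$\mathcal LQ=D^2V\,aQ+O\big((1+\eta/\rho)|Q|+|m|/\rho+h/\rho^3\big).\tag{5.4}$$
The same estimates give
$$\mathcal L\rho=-\langle u^h,DV\rangle+O(h/\rho)=l+O(\eta).\tag{5.5}$$

*A Lyapunov Function:* For a constant $B\ge1$, define
$$w=\rho^3\exp(B\rho-B\kappa/\rho),\qquad M=wa,\qquad U=\langle Q,MQ\rangle.$$
As a function of $\rho$, the weight satisfies $w'/w=3/\rho+B+B\kappa/\rho^2$ and $|w''|\le C_Bw/\rho^2$, where $C_B$ may depend on $B$. If $A$ is large in terms of $B$, then $w$ changes by at most a factor of two in one jump, and $|\Delta_iM|\le C_Bhw/\rho$. We have the identity
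$$\mathcal LU=\langle Q,(\mathcal LM)Q\rangle+2\langle MQ,\mathcal LQ\rangle+\Sigma,$$
where
$$\Sigma=\frac1h\sum_i|u_i^h|\Big(2\langle(\Delta_iM)Q,\Delta_iQ\rangle+\langle(M+\Delta_iM)\Delta_iQ,\Delta_iQ\rangle\Big).$$
The three terms satisfy
$$\begin{aligned}\langle Q,(\mathcal LM)Q\rangle&\ge\big[(3/\rho+B+B\kappa/\rho^2)\,l-C-C_B\eta/\rho\big]U,\\ 2\langle MQ,\mathcal LQ\rangle&\ge-\big[2l/\rho+C\kappa/\rho^2+C+C\eta/\rho\big]U-Cw|Q|\big(|m|/\rho+h/\rho^3\big),\\ \Sigma&\ge cwS-C_BhU/\rho^2.\end{aligned}$$
The first line uses (5.5) and the Lipschitz continuity of $a$. The second uses (5.4) and Lemma 2.5(iv), applied to the vector $aQ$. The third is Young's inequality.

Choose $B$ so that $Bl(1+\kappa/\rho^2)$ absorbs the terms $C$ and $C\kappa/\rho^2$. Then choose $A$ so that the terms containing $\eta$ and $hU/\rho^2$ use at most half of the remaining $lU/\rho$. With (5.3), we obtain
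$$\mathcal LU\ge cw\Big(\frac{|Q|^2}\rho+S\Big)-Cw|Q|\Big(\frac{(hS)^{1/3}}\rho+\frac h{r_0\rho}+\frac h{\rho^3}\Big).$$
For every $\delta>0$, Young's inequality with exponents $2$, $3$ and $6$ gives
$$\frac{|Q|}{\rho^{1/2}}\cdot S^{1/3}\cdot\frac{h^{1/3}}{\rho^{1/2}}\le\delta\frac{|Q|^2}\rho+\delta S+C_\delta\frac{h^2}{\rho^3}.$$
The other two products are treated with exponents $2$ and $2$. Since $w\asymp\rho^3$, we conclude that
$$\mathcal LU\ge-Ch^2\big(\rho^{-2}+r_0^{-2}\big).\tag{5.6}$$

*Conclusion:* Start $X$ at a point $y\in G^h$ with $|y-x|\le(n+1)h$. Let $\theta$ be the first time at which it is in $\Gamma^h$ or outside $\Omega(\varepsilon)$. We have $g(x,\cdot)\le g(y,\cdot)+Ch$. For large $A$, Lemma 4.2 therefore shows that $X(\theta)\in\Gamma^h$ with probability at least $1-h^2$. Hence $E_yU(X(\theta))\le Ch^2$.

By (5.5), $\mathcal L(1/\rho)\le-c/\rho^2$ before time $\theta$, so
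$$E_y\int_0^\theta\rho(X)^{-2}\,dt\le C/\kappa.$$
Dynkin's formula and (5.6) give
$$\kappa^3|Q(y)|^2\le Ch^2\big(\kappa^{-1}+r_0^{-2}\big).$$
By (2.5), $\kappa\ge c-CV(x)\ge c-Cr_0$, so one of $\kappa$ and $r_0$ is at least $c$. Also, $|DV(y)-DV(x)|\le Ch/\kappa$. It follows that
$$|P^h(y)-DV(x)|+|p^0(y)-DV(x)|\le Ch\big(\kappa^{-2}+r_0^{-1}\big).$$

Finally, let $|y-x|\le nh$. If $y\in\Gamma^h$, apply Lemma 4.3. Otherwise, (4.3) at $y$ and at $y+he_i$ gives
$$P_i^h(y+he_i)-Ch/r_0\le D_i^{h,+}V^h(y)\le P_i^h(y)+Ch/r_0,$$
and there is a corresponding bound for $D_i^{h,-}V^h(y)$. ■

Define the $L^1$ error of the feedback control by
$$\mathcal E^h(L)=h^n\sum_{y\in G^h}|u^h(y)-u^0(y)|.$$

**Theorem 5.3** *Let $G=(0,1)^n$ with $n\ge2$, let $L$ satisfy Assumption 2.1, and let $1/h\ge2$ be an integer. Then*
$$\mathcal E^h(L)\le Ch\log(1/h),$$
*where $C$ depends only on $n$ and $K$. If $[x]$ denotes a point of $G^h$ nearest to $x$, then also*
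$$\int_G\Big(|u^h([x])-u^0(x)|+|D^{h,\pm}V^h([x])-DV(x)|\Big)\,dx\le Ch\log(1/h).$$

**Proof.** Every $x\in G$ has the form $Y(z,v)$, with $z$ in the relative interior of a face and $0<v\le s(z)$. The graph $v=s(z)$ has measure zero, and so does its image under the Lipschitz map $Y$. For $0<t<s(z)$, the point $Y(z,s(z)-t)$ has cut distance at least $t$. In particular, $s>0$ almost everywhere in $G$.

By (5.1), applied on the cubes of side $h$ centered at the grid points and on the remaining boundary strip, it is enough to prove
$$\int_Ge^h\,dx\le Ch\ell.$$
The edges have codimension two, so $\int_Gr^{-1}dx\le C$. We may therefore replace $e^h$ by $\tilde e=(e^h-Ch/r)^+$, with the constant of Lemma 5.2. Put $\kappa_t=\sigma(z,s(z)-t)$. By the area formula and (2.5), it suffices to show for each $z$ that
$$\int_0^{s(z)}\tilde e\big(Y(z,s(z)-t)\big)\,\kappa_t\,dt\le Ch\ell.\tag{5.7}$$

The function $\kappa_t$ is Lipschitz, and $\kappa_t\ge ct$ by Lemma 2.4(iii). Hence $\kappa_t\le C\kappa_{t'}$ whenever $t\le t'$. Let $t_*$ be the supremum of the $t\in(0,s(z))$ for which $\kappa_t^2t<A^2h\ell$. By continuity, $\kappa_{t_*}^2t_*\le A^2h\ell$.

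By Lemma 5.1, the interval $(0,t_*)$ contributes to (5.7) at most
$$C\kappa_{t_*}\int_0^{t_*}\sqrt{h\ell/t}\,dt\le C\sqrt{h\ell}\,\sqrt{\kappa_{t_*}^2t_*}\le Ch\ell.$$
For $t>t_*$, Lemma 5.2 applies, and $t\ge ch$ because $\kappa_t$ is bounded. There the integrand is at most $Ch/\kappa_t\le Ch/t$, and its integral is at most $Ch\ell$. ■

The pointwise estimate also gives a rate in the convergence theorem of [8] on the cube. It requires no condition on the components of $u^0$.

**Corollary 5.4** *Under the hypotheses of Theorem 5.3, suppose that $y\in G^h$, that $V$ is $C^2$ on $G\cap B_\delta(y)$, and that $\delta^3\ge Ch\log(1/h)$. Then*
$$|u^h(y)-u^0(y)|\le Ch/\delta^2.$$
*In particular, the error is uniformly $O(h)$ on every compact subset of a region of strong regularity.*

**Proof.** By Lemmas 2.3 and 2.4, each of $s(y)$, $\kappa(y)$ and $r(y)$ is at least $c\delta$. Apply Lemma 5.2 and (5.1). The last assertion follows because a region of strong regularity is a relatively open subset of $\overline G$ on which $V$ is smooth. ■

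## 6 Examples Showing That the Rate Is Sharp

We now take
$$L(x,u)=\tfrac12|u|^2+\tfrac12N(x).\tag{6.1}$$
Then $u=-p$, the limit equation is $|DV|^2=N$, and (3.1) becomes
$$\sum_i\max\{D_i^{h,-}V^h,\,-D_i^{h,+}V^h,\,0\}^2=N.$$
The examples add a ripple of wavelength $\alpha$ and height $\alpha^3$ to a front that focuses at a point. In this section, constants may depend on the fixed choices in the construction, but not on $h$.

Write $x=(x',x'')$ with $x'=(x_1,x_2)$. For $n=2$, conditions on $x''$ are to be ignored. Let $f$ map the unit square conformally onto the unit disc, with $f(x_*)=0$ and $f'(x_*)>0$ at the center $x_*$. By Schwarz reflection, $f$ is holomorphic near the closed square. There $f'$ vanishes only at the corners, whose images have arguments $\pi/4+k\pi/2$ by symmetry. Write $f(x')=Re^{i\theta}$, and let $I=(\pi/12,\pi/6)$.

Fix a smooth function $\psi\ge0$ on $\overline G$ with three properties:

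1. It is positive when $x'$ is a corner.
2. It vanishes when $\theta\in I$ and $x''\in[1/4,3/4]^{n-2}$.
3. Every path in $\overline G$ from $x''\in[1/4,3/4]^{n-2}$ to a face $x_j\in\{0,1\}$ with $j\ge3$ has $\int\sqrt\psi\,|\dot\gamma|\,dt\ge2$.

Put $N_0=|f'|^2+\psi$, and extend it to $\mathbb R^n$ with bounded derivatives and a positive lower bound.

Fix smooth monotone cutoffs $\chi$ and $\omega$. Let $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[3/4,\infty)$. Let $\omega=0$ on $[0,1/2]$ and $\omega=1$ on $[1,\infty)$. Given an open interval $I_0\subset I$ and a nonzero $b\in C_c^\infty(I_0)$ with $0\le b\le1$, define
$$\alpha=h^{1/5},\qquad R_0=\alpha^{1/6},\qquad\varphi(\theta)=\alpha^3b(\theta)\big(2+\sin(\theta/\alpha)\big),$$
$$N_h=|f'|^2\Big[\big(1-\chi'(R)\varphi\big)^2+\omega(R/R_0)\frac{\chi(R)^2\varphi'^2}{R^2}\Big]+\psi.$$
Then $N_h\ge N_0$, with equality outside the sector $\theta\in I_0$ and for $R\ge3/4$. We extend $N_h-N_0$ by zero in $x'$; it does not depend on $x''$. The term containing $\omega$ has $C^3$ norm $O(\alpha/R_0^5)$, which tends to zero. Therefore
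$$\limsup_{h\to0}\|N_h-N_0\|_{C^3}\le C_0\max b,\tag{6.2}$$
with $C_0$ independent of $b$.

**Lemma 6.1** *Given $K$, $I_0$ and $b$, there are $c_b,h_b>0$ with the following property. Let $h\le h_b$, let $N\ge N_h$ on $\overline G$ with equality where $\theta\in I_0$, and suppose that (6.1) satisfies Assumption 2.1. Then $\mathcal E^h(L)\ge c_bh\ell$.*

**Proof.** *The Value Function:* We claim that $V$ equals $W=1-R+\chi(R)\varphi(\theta)$ on the set
$$\{x\in G:\ R>2R_0,\ \theta\in I_0,\ x''\in(1/4,3/4)^{n-2}\}.$$
On this set $|DW|^2=N$. The integral curves of $-DW$ increase $R$, and they remain in the sector because they are radial near its sides. They reach $\partial G$ at the cost $W$, so $V\le W$.

Conversely, every path costs at least $\int\sqrt N|\dot\gamma|\,dt$. A path that exits through a face with $j\ge3$ costs at least $2\ge W$. Any other path ends at $R=1$. If it stays in $R\ge R_0$, where $|DW|^2\le N$, it costs at least $W$. If it visits $R=R_0$, it costs at least $1-R_0\ge W$, because $N\ge|f'|^2=|DR|^2$. This proves the claim.

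*A Test Function:* Near $x_*$,
$$DR=f'(x_*)(\cos\theta,\sin\theta)+O(R),\qquad R\,D\theta=f'(x_*)(-\sin\theta,\cos\theta)+O(R).$$
Subscripts on $\theta$, $V$ and $\Psi$ will denote partial derivatives. Fix $R_1<1/4$ so small that, for $R\le2R_1$ and $\theta\in I$, both components of $DR$ are at least $c$ and
$$-\theta_1\theta_2(\theta_2-\theta_1)\ge cR^{-3}.\tag{6.3}$$
Choose a smooth $\eta\ge0$ supported in $[3R_0,2R_1]$, with $\eta(R)=R$ on $[4R_0,R_1]$ and $|\eta^{(j)}|\le CR^{1-j}$ for $j\le3$. Put
$$\Psi(x')=\eta(R)\,b(\theta)\cos(\theta/\alpha).$$
Then $|D^j\Psi|\le C\alpha^{-j}R^{1-j}$ for $j\le3$, and the derivative of $\Psi$ in the direction of $DR$ is bounded.

Fix a grid value of $x''$ in $[1/3,2/3]^{n-2}$. All sums below run over the corresponding plane. Put $Z=u^0-u^h=p^h-p^0$. On the support of $\Psi$ we have $s\ge cR_0$ by Lemma 2.4(iv). Lemma 5.1 gives $|Z|\le C\sqrt{h\ell/R_0}\le\alpha$ there.

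Since $|p^h|^2=N=|DV|^2$, we have $2\langle DV,Z\rangle=-|Z|^2$. Also, $DV=-DR+O(\alpha^2/R_0)$. The component of $Z$ along $DR$ is therefore $O(\alpha|Z|)$. Evaluating the determinant below in the orthonormal frame along $DR$ and $D\theta$, we find
$$|Z_1\Psi_2-Z_2\Psi_1|\le C|Z|.\tag{6.4}$$

*The Lower Bound:* On the support of $\Psi$, both $u_1^h$ and $u_2^h$ are positive. By (3.2), for $i=1,2$,
$$Z_i=D_i^{h,+}(V^h-V)+\tfrac h2V_{ii}+O(h^2R_0^{-3}).$$
Substitute this into $h^2\sum(Z_1\Psi_2-Z_2\Psi_1)$. After summation by parts, the terms containing $V^h-V$ become
$$-h^2\sum(V^h-V)\big(D_1^{h,-}\Psi_2-D_2^{h,-}\Psi_1\big).$$
The last factor is $O(h\|D^3\Psi\|_\infty)$, so by Lemma 4.1 this expression is $O(h^2\ell\alpha^{-4})=o(h)$. The Taylor remainder, and the error in replacing the other sum by an integral, obey the same bound. An integration by parts now gives
$$h^2\sum(Z_1\Psi_2-Z_2\Psi_1)=\frac h2\int\Psi\,(V_{122}-V_{112})\,dx'+o(h).\tag{6.5}$$

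Since $\alpha\le R$ on the support of $\Psi$, we have there
$$V_{ijk}=-b(\theta)\cos(\theta/\alpha)\,\theta_i\theta_j\theta_k+O(R^{-2}).$$
Using (6.3) and $dx'=|f'|^{-2}R\,dR\,d\theta$, we see that the integral in (6.5) is at least
$$c\int_{4R_0}^{R_1}\frac{dR}R\int_Ib^2\cos^2(\theta/\alpha)\,d\theta-C\ge c\ell$$
for small $h$. By (6.4), $h^2\sum|Z|\ge ch\ell$. There are at least $ch^{2-n}$ admissible values of $x''$, and summing over them completes the proof. ■

**Theorem 6.2** *For each $n\ge2$ there are constants $K$ and $c>0$ such that the following hold on $G=(0,1)^n$, with $1/h$ ranging over the integers.*

*(i) For every sufficiently small $h$, there is a running cost of the form (6.1), satisfying Assumption 2.1, for which*
$$\mathcal E^h(L)\ge ch\log(1/h).$$

*(ii) For every positive function $\delta(h)$ that tends to zero as $h\to0$, there is a single such running cost for which*
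$$\limsup_{h\to0}\frac{\mathcal E^h(L)}{\delta(h)\,h\log(1/h)}=\infty.$$

**Proof.** Choose $K$ so that Assumption 2.1 holds whenever $N\ge N_0$ and $\|N-N_0\|_{C^3}\le2C_0$. For (i), fix $b$ and take $N=N_h$. The result follows from (6.2) and Lemma 6.1.

For (ii), take disjoint open intervals $I_k\subset I$, $k\ge1$, and nonzero functions $b_k\in C_c^\infty(I_k)$ with $0\le b_k\le2^{-k}$. Choose $h_k\to0$ so small that $h_k\le h_{b_k}$, that $k\delta(h_k)\le c_{b_k}$, and that the function $N^{(k)}$ built from $b_k$ and $h_k$ satisfies
$$\|N^{(k)}-N_0\|_{C^3}\le2^{1-k}C_0.$$
Then $N=N_0+\sum_k(N^{(k)}-N_0)$ converges in $C^3$. It satisfies $N\ge N^{(k)}$, with equality where $\theta\in I_k$. Lemma 6.1 gives
$$\mathcal E^{h_k}(L)\ge k\,\delta(h_k)\,h_k\log(1/h_k).\qquad■$$

Theorems 5.3 and 6.2 together show that, for every $n\ge2$ and every sufficiently large $K$, the supremum of $\mathcal E^h(L)$ over the running costs of Assumption 2.1 has the exact order $h\log(1/h)$.
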